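# Envy and Pareto Optimality under Matching-Induced Utilities: An Asymptotically Tight Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertices of a graph are divided among agents, each of whom values a bundle by the heaviest matching it contains under her own edge weights. We ask how much envy Pareto optimality forces in this model. We prove that every maximum Nash welfare allocation is $(1-1/k)$-approximately envy-free up to $2k$ vertices, for all $k$ at once. The rate $1/k$ is best possible. For every $k$ there is an instance with $O(k)$ agents, on a disjoint union of edges and even cycles, in which no Pareto optimal allocation is $(1-10^{-10}/k)$-approximately envy-free up to $k$ vertices. Thus, when the number of agents is unrestricted, Pareto optimality is incompatible with envy-freeness up to any constant number of vertices.

We also settle two questions of Chen, Li, Li and Zhang on envy-freeness up to one item (EF1). Their conjecture that homogeneous agents always have an EF1 allocation of maximum social welfare is false for every number $n\ge2$ of agents, but true on bipartite graphs. For heterogeneous agents, the price of EF1 is $\Theta(n)$.

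## 1 Introduction

Many resources are useful only in pairs. A company may divide its staff among managers who form two-person crews, and the managers may disagree about who works well with whom. Chen et al. [2022] modelled such problems by *matching-induced utilities*: the items are the vertices of a graph, and an agent's utility is the maximum weight of a matching on her vertices. They asked how efficient a fair allocation can be. Measuring efficiency by social welfare, they showed that envy-freeness up to one item (EF1) can cost a factor of $n$, the number of agents.

That loss already occurs for additive utilities, where fairness and efficiency are nevertheless compatible in another sense. An allocation of maximum Nash welfare is both EF1 and Pareto optimal [Caragiannis et al., 2019]. To understand the effect of the graph, we therefore ask what remains of this theorem.

Its exact statement fails on a cycle with four vertices. If two agents value the two different perfect matchings, every Pareto optimal allocation gives everything to one of them. Here, however, the envy disappears after two vertices are removed. In general, two matchings interact only along paths and cycles, and dividing a path or cycle at a few places damages only a few edges. Does some constant number of removed vertices always suffice? If not, how quickly does the unavoidable envy decrease as more vertices are removed?

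For arbitrary complementarities it need not decrease at all. Suppose two agents share $4k$ items and value a bundle $X$ at $\max\{0,|X|-2k\}$. Every Pareto optimal allocation leaves one agent with nothing, and she remains envious after any $k$ items are removed. We show that matching-induced utilities lie strictly between this case and the additive one.

### 1.1 A Summary of Results

An allocation is $\alpha$-EF$k$ if every agent values her own bundle at least $\alpha$ times as much as any other bundle with at most $k$ suitable vertices removed. Let $\alpha^*(k)$ be the largest $\alpha\le1$ such that every instance, with any number of agents, has a Pareto optimal $\alpha$-EF$k$ allocation. Our main result is

$$\alpha^*(k)=1-\Theta(1/k).$$

Maximum Nash welfare attains this rate for all $k$ simultaneously (Theorem 3.1). No other Pareto optimal rule has a better rate, even on bipartite graphs of maximum degree two (Theorem 3.2). To eliminate envy completely on a graph with $m$ vertices, removing $O(\sqrt m)$ vertices suffices, and $\Omega(m^{1/3})$ can be necessary. For binary weights, three vertices suffice (Proposition 3.9).

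We then turn to EF1 and social welfare. For heterogeneous agents, Chen et al. guarantee a $1/(4n^2)$ fraction of the optimum and rule out more than $1/n$. We obtain $1/(3n)$ in polynomial time (Theorem 4.1). For homogeneous agents, they conjecture that EF1 costs no welfare. We prove this for bipartite graphs and refute it in general, for every $n\ge2$ (Theorem 4.2).

### 1.2 Related Works

*Fairness and Pareto Optimality.* Caragiannis et al. [2019] showed that their theorem does not extend to supermodular or subadditive utilities, and Mackenzie and Suzuki [2026] showed the same for submodular utilities. For two submodular agents, Chandramouleeswaran and Nimbhorkar [2026] place the best EF1 approximation compatible with Pareto optimality between $2/3$ and $3/4$. Closest to our setting, Pyne et al. [2026] study dichotomous preferences over complements and give a four-item instance with no Pareto optimal EF1 allocation. Our positive result starts from the transfer argument of Caragiannis et al., which we apply to segments of alternating paths rather than single items.

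*Price of Fairness.* Barman et al. [2020] proved that the price of EF1 is $\Theta(n)$ for unscaled subadditive utilities. Matching-induced utilities are not subadditive. Theorem 4.1 combines their approach, envy-cycle elimination from a good initial assignment, with the device of Chen et al. that reserves the second endpoint of an edge. Our comparisons with Chen et al. refer to the arXiv version of their paper.

## 2 Preliminaries

An instance consists of a graph $G=(V,E)$ with $m$ vertices, a set $N$ of $n$ agents, and weight functions $w_i:E\to\mathbb R_{\ge0}$. The utility $u_i(X)$ is the maximum $w_i$-weight of a matching in $G[X]$. The weights are *binary* if they lie in $\{0,1\}$. The agents are *homogeneous* if they share one weight function $w$. We write $V(M)$ for the set of endpoints of a matching $M$.

An allocation $\mathbf X=(X_1,\dots,X_n)$ is a partition of $V$. Its social welfare is $\mathsf{sw}(\mathbf X)=\sum_i u_i(X_i)$, and $\mathsf{sw}^*$ is the maximum social welfare. The *price of EF1* is the worst-case ratio of $\mathsf{sw}^*$ to the best welfare of an EF1 allocation.

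**Definition 2.1 ($\alpha$-EF$k$).** An allocation is $\alpha$-EF$k$ if for all $i,j\in N$ there is $Q\subseteq X_j$ with $|Q|\le k$ and $u_i(X_i)\ge\alpha\cdot u_i(X_j\setminus Q)$. When $\alpha=1$, it is called EF$k$.

**Definition 2.2 (PO).** An allocation is *Pareto optimal* (PO) if no allocation makes some agent better off and no agent worse off.

A *maximum Nash welfare* (MNW) allocation maximizes the number of agents with positive utility and, subject to this, the product of the positive utilities. Every MNW allocation is PO.

We also use *envy-cycle elimination* [Lipton et al., 2004]. Given a partial allocation, it rotates bundles along cycles of envy until some bundle is unenvied, adds one unallocated vertex to that bundle, and repeats. It runs in polynomial time, lowers no utility, and preserves EF$k$ for every $k\ge1$.

## 3 Pareto Optimal Allocations

### 3.1 General Heterogeneous Agents

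**Theorem 3.1.** *Every MNW allocation is $(1-1/k)$-EF$(2k)$ for every integer $k\ge1$. It is also EF$\big(4\lceil\sqrt{m/2}\,\rceil\big)$.*

Moving one edge to an envious agent may destroy two edges of the envied agent. Moving $r$ consecutive edges of an alternating path destroys at most $r+1$. We average over all such moves.

*Proof.* Fix agents $i\ne j$. Let $Y$ and $M$ be maximum matchings in $G[X_j]$ under $w_i$ and $w_j$ respectively, without edges of weight zero. Let $Y_k$ be obtained from $Y$ by deleting its $k$ heaviest edges, or all of them if $|Y|\le k$. After the endpoints of the deleted edges are removed from $X_j$, the matching $Y_k$ is maximum for agent $i$, since otherwise $Y$ could be improved. So for the first statement it suffices to prove

$$(1-1/k)\,w_i(Y_k)\le u_i(X_i). \tag{1}$$

We may assume $k\ge2$ and $|Y|>k$. For $T\subseteq Y$, let $\Gamma(T)$ be the set of edges of $M$ that meet $V(T)$. Moving $V(T)$ from $j$ to $i$ raises the utility of $i$ by at least $w_i(T)$ and lowers that of $j$ by at most $w_j(\Gamma(T))$.

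In particular, $M\neq\emptyset$ by Pareto optimality. Since $|Y|\ge3$, some edge of $Y$ is disjoint from some edge of $M$, and moving it leaves both agents with positive utility. Hence $u_i(X_i)>0$. Rescale the two weight functions so that $u_i(X_i)=u_j(X_j)=1$. No move increases the product of the two utilities, so $(1+w_i(T))(1-w_j(\Gamma(T)))\le1$. With $\varphi(x)=x/(1+x)$, this reads

$$\varphi(w_i(T))\le w_j(\Gamma(T))\qquad\text{for all }T\subseteq Y. \tag{2}$$

Put $r=k-1$. The union of $Y$ and $M$ consists of alternating paths and cycles, where a common edge counts as a cycle of length two. Consider a component whose $Y$-edges are $e_1,\dots,e_p$ in order. If $p>r$, its *windows* are the $p$ sets $\{e_t,\dots,e_{t+r-1}\}$, with indices modulo $p$. If $p\le r$, its windows are $r$ copies of $\{e_1,\dots,e_p\}$.

Every edge of $Y$ lies in exactly $r$ windows. An edge of $M$ meets at most two edges of $Y$, and these are cyclically consecutive. It therefore lies in $\Gamma(T)$ for at most $r+1=k$ windows $T$. Since $\varphi$ is concave, $\varphi(0)=0$ and $|T|\le r$, every window satisfies

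$$\varphi(w_i(T))\ge\frac1r\sum_{e\in T}\varphi(r\,w_i(e)).$$

Summing (2) over all windows gives

$$\sum_{e\in Y}\varphi(r\,w_i(e))\le k\,w_j(M)=k. \tag{3}$$

Let $\tau$ be the $k$-th largest weight in $Y$. Each of the $k$ heaviest edges contributes at least $r\tau/(1+r\tau)$ to (3), and each $e\in Y_k$ contributes at least $r\,w_i(e)/(1+r\tau)$. Thus $kr\tau+r\,w_i(Y_k)\le k(1+r\tau)$. This gives $w_i(Y_k)\le k/r$, which is (1).

For the second statement, take $k=\lceil\sqrt{m/2}\,\rceil$. Then $Y_k$ has at most $k^2$ edges, so its $k$ heaviest edges carry at least a $1/k$ fraction of its weight. By (1), $w_i(Y_{2k})\le(1-1/k)\,w_i(Y_k)\le u_i(X_i)$. ∎

### 3.2 Tight Example

The rate in Theorem 3.1 cannot be improved by choosing a different PO allocation. We have not optimized the constants.

**Theorem 3.2.** *For every integer $k\ge1$ there is an instance with $O(k)$ agents and $O(k^3)$ vertices in which no PO allocation is $(1-10^{-10}/k)$-EF$k$. Its graph is a disjoint union of edges and even cycles.*

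Together, Theorems 3.1 and 3.2 give $1-3/k\le\alpha^*(k)\le1-10^{-10}/k$.

The construction uses even cycles with a *public* and a *private* perfect matching. Mixing the two wastes an edge. One cycle $Z$ has such large edges that it must be used entirely in one of the two ways. There are also $k$ *light* agents with two cycles each. When $Z$ is used publicly, fairness forces the light agents to break up or give up some of their cycles, and then it is more efficient to use $Z$ privately. When $Z$ is used privately, fairness makes the light agents rich enough to keep their cycles whole, and then it is more efficient to use $Z$ publicly.

**Construction.** It suffices to treat $k\ge100$, since the instance for $k=100$ also serves for smaller $k$. Set

$$d=200k,\qquad q=1000d,\qquad \varepsilon=1/q,\qquad K=qd,\qquad R=2K/k=8\cdot10^7k.$$

Note that $\varepsilon K=d$. There are $n=R+k+3$ agents: $R$ *ordinary* agents, one *collector* $c$, two *heavy* agents and $k$ *light* agents. Let $L$ be the set of heavy and light agents.

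Every edge $e$ has an integer *size* $s(e)$. The *capacity* $\operatorname{cap}(C)$ of a component $C$ is the size of a perfect matching of $C$. Isolated edges are public, and the edges of each cycle are alternately public and private. The components are as follows.

- For $j=1,\dots,k$, there are two even cycles $P_j$ and $T_j$ with edges of size $16$. Their capacities are $K-2d-2q$ and $2q$, respectively. The $j$-th light agent owns their private edges.
- There is one even cycle $Z$ with edges of size $10d$ and capacity $2K-20d$. Each heavy agent owns a consecutive half of its private edges.
- There are $K$ isolated *prize* edges of size $1$.
- There are enough isolated *cash* edges of size $1$ to make the total capacity $nK$. Their number is at least $RK$.

All the required divisibilities hold, and $m\le2nK=O(k^3)$. Edges and cycles other than those of $Z$ are called *small*.

An agent's weight for an edge is its size multiplied by her *rate* in the table. A private edge has weight zero for everyone except its owner.

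| Edge | Ordinary | Collector | Heavy | Light |
|---|---|---|---|---|
| cash | $1$ | $1$ | $1-8\varepsilon$ | $1-8\varepsilon$ |
| prize | $1$ | $1+\frac1{2K}$ | $1$ | $1-\varepsilon$ |
| public, on some $P_j$ | $1$ | $1$ | $1-\varepsilon$ | $1-8\varepsilon$ |
| public, on some $T_j$ | $1$ | $1$ | $1-8\varepsilon$ | $1-8\varepsilon$ |
| public, on $Z$ | $1$ | $0$ | $0$ | $0$ |
| her own private edge | – | – | $1-\frac{8d+3k}{\operatorname{cap}(Z)}$ | $1$ |

For the rest of this subsection, suppose that $\mathbf X$ is PO and $(1-1/R)$-EF$k$. We will derive a contradiction.

Let $M_i$ be a maximum matching of agent $i$ in $G[X_i]$ without edges of weight zero. We say that $i$ *holds* these edges. Write $M=\bigcup_iM_i$, $U_i=u_i(X_i)$ and $s_i=s(M_i)$. Let $b_i$ be the total size of the small edges in $M_i$. We have $U_i=s_i$ for ordinary agents, $U_c\le s_c+1/2$, and $U_i\le s_i$ for $i\in L$. For the collector and the light agents, $s_i=b_i$.

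We use fairness only in the following form. If $Y$ is a matching inside some bundle and its edges have $w_i$-weight at most $\sigma$, then

$$U_i\ge\min\{w_i(Y),2K\}-k\sigma-k. \tag{4}$$

Indeed, removing $k$ vertices destroys at most $k$ edges of $Y$, and $2K/R=k$. For small edges we take $\sigma=16$, so the amount subtracted is $17k$.

The first lemma describes the shape of $M$. A *run* is a maximal set of cyclically consecutive private edges in a matching.

**Lemma 3.3.** *The matching $M$ contains every isolated edge. Each cycle is in one of three states:*

- *public: $M$ contains all its public edges;*
- *private: $M$ contains all its private edges;*
- *cut: $M$ has one edge fewer than a perfect matching there, and its private edges form one run.*

*Moreover, every $X_i$ contains a matching of small public edges of size at least $b_i-32$. For a heavy agent $h$, the bundle $X_h$ contains a matching of public edges of size at least $s_h-20d$.*

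*Proof.* A public edge disjoint from $V(M)$ could be given to an ordinary agent. This settles the isolated edges and the cycles on which $M$ has no private edge.

Suppose that $M$ contains $a$ of the $p$ private edges of a cycle, where $0<a<p$, and that they form $t$ runs. They meet $a+t$ public edges, so $M$ has at most $p-a-t$ public edges on this cycle. We can rearrange the private edges into one run while each owner keeps the same number. On $Z$, we place the run where the two halves meet. This leaves room for $p-a-1$ public edges. Each agent is indifferent among the public edges of a cycle, and among her own private edges on it. Pareto optimality therefore forces $M$ to have $p-a-1$ public edges there, and so $t=1$.

Finally, the vertices of a run of $a$ private edges contain $a-1$ disjoint public edges. A light agent holds at most one run on each of her two cycles. A heavy agent holds at most two runs on $Z$. Replacing these runs by public edges proves the last two statements. ∎

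Next, the many ordinary agents force all utilities to be close to $K$.

**Lemma 3.4.** *Every agent $i$ satisfies $U_i\ge K-10d$ and $b_i\le K+19k$. Moreover, $s_c\ge K-38k$, and $s_h\le K+11dk$ for each heavy agent $h$.*

*Proof.* Let $\ell$ be the smallest utility of an ordinary agent. Then $\ell\le nK/R\le1.01K$. Applying (4) and Lemma 3.3 to this agent gives $b_i\le\ell+17k+32\le\ell+18k$ for all $i$. By Lemma 3.3, $\sum_ib_i\ge nK-2K-32k$. Since $2K/n\le k$, we obtain $\ell\ge K-20k$.

The cycle $Z$ has fewer than $R$ public edges. Hence some ordinary agent holds only small public edges, of total size at least $\ell$. Every agent has rate at least $1-8\varepsilon$ on these edges, so (4) gives

$$U_i\ge(1-8\varepsilon)\ell-17k\ge\ell-9d+1\qquad\text{for all }i.$$

Thus $U_i\ge K-10d$. The collector has rate at least $1$ on the same edges, so $s_c\ge\ell-17k-1/2\ge K-38k$.

We also have $nK\ge\sum_is_i\ge n\ell-9d(k+3)$, which implies $\ell\le K+k$. Hence $b_i\le K+19k$. Finally, apply (4) with $\sigma=10d$ to the poorest ordinary agent and the bundle $X_h$. This gives $s_h\le\ell+20d+10dk+k\le K+11dk$. ∎

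**Observation 3.5.** *Let $t\ge0$ be an integer, and let $Y$ be a matching of public edges with $s(Y)\ge t+\sum_{i\text{ ordinary}}s_i$. Then each ordinary agent $i$ can be given edges of $Y$ of total size exactly $s_i$, with at least $t$ isolated edges left over.*

*Proof.* The cycle edges of $Y$ have total size at most $(k+2)K$, and each has size at most $K/4$. Split them into at most $4(k+2)+1\le R$ groups of size at most $K/2$. Give the groups to distinct ordinary agents, each of whom has $s_i\ge K/2$. Then fill up with isolated edges. ∎

The *waste* on a cycle is its capacity minus the size of $M$ on it. Define the *loss* of $\mathbf X$ by

$$\Lambda=(\text{total waste})+\sum_{i\in L}(s_i-U_i).$$

Each edge $e$ held by an agent $i\in L$ contributes $s(e)-w_i(e)\ge0$ to $\Lambda$.

A *plan* is a family of vertex-disjoint matchings $(M'_i)_{i\in L}$ with $w_i(M'_i)\ge U_i$, which on each cycle uses either all private edges or no edge. Its *cost* is $\sum_{i\in L}(s(M'_i)-U_i)$.

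**Lemma 3.6.** *Every plan has cost at least $\Lambda$.*

*Proof.* Let $Y$ consist of the isolated edges that the plan does not use and the public edges of the cycles that it does not use. Then

$$s(Y)=nK-\sum_{i\in L}U_i-\text{cost},\qquad \sum_{i\notin L}s_i=nK-\sum_{i\in L}U_i-\Lambda.$$

Both left sides are integers. So if the cost is less than $\Lambda$, Observation 3.5 applies with $t=s_c+1$. Every ordinary agent and every agent in $L$ keeps her utility, and the collector obtains at least $s_c+1>U_c$. This contradicts Pareto optimality. ∎

In our plans, an agent first receives some fixed edges. We then *top up* her remaining deficit $\delta\ge0$ with the fewest isolated edges of one kind. If her rate for these edges is $1-\gamma$, topping up adds at most $\gamma\delta/(1-\gamma)+1$ to the cost. There is always enough cash.

**Lemma 3.7.** *We have $\Lambda\le8d+7k$. In particular, $Z$ is not cut.*

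*Proof.* Give each heavy agent her private edges. They have size $K-10d$ and weight $K-14d-1.5k$. By Lemma 3.4, her deficit lies in $[0,12dk]$. Topping up with cash costs at most $9\varepsilon\cdot12dk+1=0.108k+1$.

Give the $j$-th light agent the private edges of $P_j$. Her deficit lies in $[0,2q+2d+19k]$. Topping up with prize edges costs at most $3.1$ and uses at most $3q$ edges. There are enough prize edges, since $3kq\le K$.

This plan costs at most $(8d+3k)+(0.216k+2)+3.1k\le8d+7k$, so Lemma 3.6 gives the bound. If $Z$ were cut, its waste alone would be $10d>8d+7k$. ∎

**Lemma 3.8.** *The cycle $Z$ is not private.*

*Proof.* Suppose it is. Its edges then contribute $8d+3k$ to $\Lambda$. We first show that the collector holds mostly prize edges.

Each prize edge held by a light agent contributes $\varepsilon$ to $\Lambda$. By Lemma 3.7, the light agents hold at most $4kq$ prize edges. By Lemma 3.4, the heavy agents hold at most $2(11dk+10d)\le kq$ of them.

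Suppose the collector holds a non-prize edge $e$. Then the ordinary agents together hold fewer than $16$ prize edges. Otherwise she could trade $e$ for $s(e)$ of them and gain, while Observation 3.5 preserves every ordinary agent's utility. So in this case she holds at least $K-5kq-16$ prize edges. Since $s_c\le K+19k$, her non-prize edges have total size at most $6kq$. This bound is trivial if she holds no such edge.

A light agent therefore values $M_c$ at no less than

$$(K-38k)-\varepsilon K-8\varepsilon\cdot6kq=K-d-86k.$$

By (4), every light agent has utility at least $K-d-103k\ge K-2d$.

This permits a second plan. Give the $j$-th light agent the private edges of both $P_j$ and $T_j$, of total weight $K-2d$. Her deficit lies in $[0,3d]$, and topping up with cash costs at most $1.1$. Give each heavy agent $K/2$ prize edges. Her deficit lies in $[0,K/2+11dk]$, and topping up with cash costs at most

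$$\frac{4d+0.088k}{1-8\varepsilon}+1\le4d+0.1k.$$

The plan costs at most $8d+1.3k<8d+3k\le\Lambda$, contradicting Lemma 3.6. ∎

It remains to exclude the third state of $Z$.

*Proof of Theorem 3.2.* By Lemmas 3.7 and 3.8, the cycle $Z$ is public. So the agents in $L$ hold only small edges. For an edge $e$ held by $i\in L$, define its *gain* by

$$g(e)=w_i(e)-(1-8\varepsilon)s(e)\in[0,\,8\varepsilon s(e)].$$

Then $s_i-U_i=8\varepsilon s_i-g(M_i)$. Cash edges have no gain, and the prize edges have total gain at most $8\varepsilon K=8d$. A public cycle edge has gain $7\varepsilon s(e)$ if it lies on some $P_j$ and is held by a heavy agent. Otherwise it has no gain.

For a small cycle $C$, put

$$D(C)=8\varepsilon\operatorname{cap}(C)-(\text{total gain on }C)+(\text{waste on }C)\ \ge0.$$

The small cycles have total capacity at most $kK$, and $s_i\ge K-10d$ for $i\in L$. Hence

$$\Lambda\ge8\varepsilon\big((k+2)(K-10d)-(k+1)K\big)+\sum_CD(C)=8d-0.08(k+2)+\sum_CD(C).$$

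Lemma 3.7 now gives

$$\sum_CD(C)\le8k. \tag{5}$$

We use (5) to bound the total utility $U$ of the two heavy agents from both sides.

Let $y$ be the total size of the edges that the heavy agents hold on $P_1,\dots,P_k$. Then $\varepsilon y\le\sum_jD(P_j)\le8k$. Together with Lemma 3.4, this yields

$$U\le2(1-8\varepsilon)(K+19k)+8d+7\varepsilon y\le2K-8d+94k. \tag{6}$$

On the other hand, every small cycle that is not private has $D(C)\ge16$. A cut cycle has waste $16$. A public $T_j$ has $D(T_j)=8\varepsilon\cdot2q=16$. A public $P_j$ has $D(P_j)\ge\varepsilon\operatorname{cap}(P_j)\ge16$.

By (5), at most $k/2$ small cycles are not private. So for some $j$, both $P_j$ and $T_j$ are private, and all their vertices lie in one bundle. A heavy agent values their public edges at no less than $(K-2d)-d-16$. Applying (4) to both heavy agents gives

$$U\ge2K-6d-32-34k. \tag{7}$$

Inequalities (6) and (7) imply $2d\le128k+32$, which contradicts $d=200k$. ∎

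### 3.3 Binary Weight Functions

The construction uses many different weights. With binary weights, a constant number of removed vertices suffices.

**Proposition 3.9.** *Every instance with binary weights has an allocation that is PO and EF3.*

*Proof.* Take an allocation whose utility vector, sorted increasingly, is lexicographically largest. It is PO. Shrink each bundle to the endpoints of a maximum matching of unit-weight edges, so that $|X_j|=2u_j(X_j)$.

If $i$ envies $j$, moving two suitable vertices raises the utility of $i$ by at least one and lowers that of $j$ by at most two. By the choice of the allocation, $u_j(X_j)\le u_i(X_i)+2$. Removing at most three vertices from $X_j$ therefore leaves at most $2u_i(X_i)+1$ vertices, which eliminates the envy. Complete the allocation by envy-cycle elimination. No utility decreases, so the result is PO. ∎

## 4 EF1 Allocations

We now keep EF1 exact and measure efficiency by social welfare.

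### 4.1 General Heterogeneous Agents

Chen et al. [2022, Theorem 4.1] show that EF1 allocations cannot guarantee more than a $1/n$ fraction of $\mathsf{sw}^*$. This is the right order.

**Theorem 4.1.** *For every instance, an EF1 allocation with social welfare at least $\mathsf{sw}^*/(3n)$ can be computed in polynomial time.*

*Proof.* Compute a maximum matching $O$ under the weights $\max_iw_i(e)$. Partition it into $O_1,\dots,O_n$ with $\sum_iw_i(O_i)=\mathsf{sw}^*$. Let $h_i$ be the largest $w_i$-weight in $O_i$, or zero if $O_i$ is empty, and let $H=\sum_ih_i$.

Give each agent $i$ with $O_i\neq\emptyset$ the endpoints of a heaviest edge of $O_i$. This partial allocation is EF1. Run envy-cycle elimination with the following choice of vertices. If the unenvied bundle contains exactly one endpoint of an edge of $O$, add the other endpoint. Otherwise, add an endpoint of an untouched edge of $O$. Once no edge of $O$ is untouched, choose the remaining vertices arbitrarily.

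The result $\mathbf X$ is EF1, and $\mathsf{sw}(\mathbf X)\ge H$. When the last edge of $O$ is touched, each bundle has at most one incomplete edge. So at most $n$ edges of $O$ are split between bundles, and each has weight at most $H$.

Let $O_{ij}$ be the set of edges of $O_i$ inside $X_j$. By EF1, $u_i(X_i)\ge w_i(O_{ij})-h_i$. Summing over all $i$ and $j$ gives

$$n\cdot\mathsf{sw}(\mathbf X)\ge\mathsf{sw}^*-2nH\ge\mathsf{sw}^*-2n\cdot\mathsf{sw}(\mathbf X),$$

which proves the bound. ∎

### 4.2 Homogeneous Agents

The next theorem settles the conjecture at the end of Section 4 of Chen et al. [2022].

**Theorem 4.2.** *Suppose the agents are homogeneous.*

1. *If $G$ is bipartite, an EF1 allocation with social welfare $\mathsf{sw}^*$ exists and can be computed in polynomial time.*
2. *For every $n\ge2$, there is a weighted graph on which no EF1 allocation has social welfare $\mathsf{sw}^*$.*

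*Proof.* For the first part, let $M^*$ be a maximum matching. By Egerváry's duality theorem (see Schrijver [2003]), we can compute prices $p:V\to\mathbb R_{\ge0}$ with $p_a+p_b\ge w(ab)$ for every edge $ab$, and with equality on $M^*$. Process the edges of $M^*$ in non-increasing order of the price of their cheaper endpoint. Give each to an agent whose current utility is smallest.

Consider a nonempty bundle $X$ whose last edge is $ab$, where $p_a\le p_b$. Then $a$ is a cheapest vertex of $X$. The set $X\setminus\{b\}$ has odd size, so every matching in it misses a vertex of price at least $p_a$. Therefore

$$u(X\setminus\{b\})\le p(X)-p_b-p_a=u(X)-w(ab).$$

The right side was the smallest utility when $ab$ was assigned. Hence the partial allocation is EF1. Give all unmatched vertices to an agent of smallest utility. Her utility cannot rise, because the welfare is already $\mathsf{sw}^*$, so nobody envies her.

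For the second part, take vertices $a,b,y,y'$ and $x_t,x'_t$ for $t=1,\dots,2n-1$. The edges and their weights are

$$w(ab)=8,\quad w(yy')=9,\quad w(x_tx'_t)=10,\quad w(by)=w(by')=12,\quad w(ax_t)=w(ax'_t)=13.$$

The edges of weights $8$, $9$ and $10$ form a perfect matching $M^*$ of weight $10(2n-1)+17$. A matching without $ab$ has weight at most $10(2n-1)+15$. So $M^*$ is the unique maximum matching. An allocation with welfare $\mathsf{sw}^*$ therefore partitions its $2n+1$ edges, and each agent's utility is the weight of her part.

Suppose that such an allocation is EF1. Some bundle $B$ contains at least three edges of $M^*$, and it is worth at least $17$ after any vertex is removed. Hence every other bundle contains at least two edges. It follows that $B$ contains exactly three edges and every other bundle exactly two. There are three cases.

- *$B$ does not contain $ab$.* After removing any vertex, $B$ is worth at least $19$. The agent with $ab$ has utility at most $18$.
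- *$B$ contains $ab$ but not $yy'$.* Removing $a$ or $b$ leaves value at least $20$, and removing another vertex leaves at least $13+10$. The agent with $yy'$ has utility $19$.
- *$B$ contains both $ab$ and $yy'$.* Removing $a$ leaves value $10+12$, removing $b$ leaves $13+9$, and removing another vertex leaves $13+12$. Every other agent has utility $20$.

Each case contradicts EF1. ∎

**Remark.** On any graph, homogeneous agents have an EF2 allocation with welfare $\mathsf{sw}^*$. Assign the edges of $M^*$ greedily as above, in any order, and remove both endpoints of a bundle's last edge. By Theorem 4.2, two vertices is the exact worst-case requirement.

## 5 Conclusion and Future Directions

For matching-induced utilities, the relative envy that Pareto optimality forces after $k$ vertices are removed is $\Theta(1/k)$ in the worst case, and maximum Nash welfare attains this rate.

Several questions remain. Our lower bound uses a number of agents that grows with $k$, and we do not know whether a PO and EF$f(n)$ allocation always exists for some function $f$. In terms of the number of vertices, the exact requirement lies between $\Omega(m^{1/3})$ and $O(m^{1/2})$. Theorem 3.1 does not provide a polynomial-time algorithm. Finally, the exact price of EF1 for homogeneous agents on general graphs is still unknown.
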